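\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\optbs}{\textnormal{opt}_{\textnormal{bs}}}
\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}

\begin{document}

\title{A greedy proof of sharp bounds on the price of bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geneson and Tang (2024) solved a problem of Long by proving that families of functions with $k$ outputs and standard mistake bound $2$ have worst-case bandit mistake bound $\Theta(k\log k)$. We give a short, self-contained proof of their theorem. The lower bound comes from one greedy construction, with no finite fields, second moment estimates, or adaptive choice of inputs. The proof also shows that the worst case is $(1+o(1))k\ln k$. For any fixed standard mistake bound $M\ge2$, the same method gives $(M-1+o(1))k\ln k$, which answers a question of Geneson and Tang.
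\end{abstract}

\section{Introduction}

This paper compares two kinds of feedback in the mistake-bound model of online learning \cite{angluin, littlestone}. A deterministic learner knows a nonempty family $F$ of functions with codomain $Y=\{0,1,\dots,k-1\}$, where $k\ge2$. In each round an adversary presents an input, and the learner guesses the value of a hidden member of $F$ on that input. In the standard model the true value is then revealed. In the bandit model the learner only hears YES or NO. The adversary may answer in any way that is consistent with at least one member of $F$. We write $\optstd(F)$ and $\optbs(F)$ for the numbers of mistakes under optimal play in the two models, and $\optbs(k,M)$ for the largest value of $\optbs(F)$ subject to $\optstd(F)=M$.

Sharpening a result of Auer and Long \cite{auer}, Long \cite{long} showed that
\[(1-o(1))(M-2)k\ln k\le\optbs(k,M)\le(1+o(1))Mk\ln k.\]
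A step in the lower bound was later repaired by Geneson \cite{geneson}. This lower bound says nothing when $M=2$, and Long left that case open. Geneson and Tang \cite[Theorem 3.1]{gt} settled it by proving that $\optbs(k,2)=\Theta(k\log k)$, and this is the theorem that we reprove. Their estimates are
\[\left(\frac{1}{8\ln2}-o(1)\right)k\ln k\le\optbs(k,2)\le\lceil k\ln k\rceil+2k.\]
Since then, Filmus et al.\ \cite{filmus} have studied the price of bandit feedback for randomized learners, and Geneson, Li, and Tang \cite{glt} have used partial orders to construct families with $\optstd(F)=O(n)$ and $\optbs(F)=\Omega(nk\log k)$.

The lower bound in \cite{gt} uses linear functions on a plane over a finite field. Three lemmas, based on the power mean inequality, rank--nullity, and a second moment count, provide an input that divides the surviving functions almost evenly. The adversary repeats that input $k/2$ times and then chooses another one, and an induction controls the accumulated error terms.

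We keep the idea of repeating inputs, but we fix the inputs first and build the family afterwards. Functions are added one at a time, each chosen to defeat as many as possible of the ways of guessing that are still undefeated. The only constraint is that no two functions agree on two inputs. Since one survivor at the end is enough, we never have to show that an input divides anything evenly. The construction takes one paragraph, applies to every large $k$, and gives
\[\optbs(k,2)=(1+o(1))k\ln k.\]
For completeness we also prove the upper bound, using the argument of \cite{gt} with the weights removed.

Geneson and Tang asked whether $\optbs(k,M)/(k\ln k)$ converges as $k\to\infty$ for fixed $M\ge2$. We show that it converges to $M-1$.

Section~\ref{s:strategy} sets up the learner for the upper bounds, and Section~\ref{s:two} proves the main theorem. Section~\ref{s:general}, which is not needed for the main theorem, treats general $M$. Section~\ref{s:discuss} lists some remaining questions.

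\section{Upper bound strategy}\label{s:strategy}

Our learner follows the branching scheme of \cite{auer, long, gt}, with subfamilies of $F$ in place of copies of an algorithm.\\

\noindent {\bf Learning by splitting.} Let $x$ be the current input and let $V\subseteq F$ be nonempty. The \emph{vote} of $V$ is the guess of an optimal standard learner for $V$ whose first input is $x$. To \emph{split} $V$ is to replace it by the nonempty sets $\{f\in V:f(x)=z\}$, where $z$ ranges over the $k-1$ values other than the vote. Each piece $V'$ satisfies
\[\optstd(V')\le\optstd(V)-1,\]
because the adversary can reveal $z$ to that optimal learner and then force $\optstd(V')$ further mistakes. A family with $\optstd(V)=0$ consists of a single function, and it disappears when it is split.

The bandit learner keeps a list of subfamilies, which initially contains only $F$. After a NO, it splits every listed family that voted for the rejected guess. After a YES, it changes nothing. Only functions that contradict a NO are discarded, so the hidden function always belongs to a listed family. In each application it remains to say how the guess is chosen from the votes.

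\section{Bounds on $\optbs(k,2)$}\label{s:two}

To bound $\optbs(k,M)$ from below, we may use any family with $\optstd(F)\le M$. Indeed, we can add a new input and extend every function to it in two ways, by $0$ and by $1$. This raises $\optstd$ by exactly one and does not lower $\optbs$.

The construction below combines Gilbert's greedy construction of codes \cite{gilbert} with the greedy covering argument of Johnson, Lov\'asz, and Stein \cite{johnson, lovasz, stein}. It produces a code that is also a hitting set for combinatorial rectangles (see \cite{llsz} for such sets). We use no results from these papers.

\begin{thm}\label{thm:main}
We have $\optbs(k,2)=(1+o(1))k\ln k$. In particular, $\optbs(k,2)=\Theta(k\log k)$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} below. For the lower bound, fix $0<c<1$; the choice $c=\frac12$ is enough for the order of growth. Let $k$ be large, and put
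\[s=\lceil ck\rceil,\qquad m=\lfloor c\log_{1/c}k\rfloor,\qquad\text{so that}\qquad (s/k)^m\ge k^{-c}.\]
We identify functions from $\{1,\dots,m\}$ to $Y$ with elements of $Y^m$. Two functions \emph{clash} if they agree on at least two inputs. A \emph{box} is a set $B_1\times\dots\times B_m\subseteq Y^m$ with $|B_i|=s$ for all $i$. There are at most $2^{km}$ boxes.

\begin{lemma}\label{lem:greedy}
For all sufficiently large $k$, some family $F\subseteq Y^m$ meets every box and has no two distinct members that clash.
\end{lemma}

\begin{proof}
Start with $F=\emptyset$, and call a function \emph{free} if it clashes with no member of $F$. Each member of $F$ clashes with at most $\binom m2s^{m-2}$ of the $s^m$ functions in any box. So while $|F|\le s^2/m^2$, every box contains at least $s^m/2$ free functions. There are only $k^m$ functions in all, so by averaging, some free function lies in at least a fraction $\frac12(s/k)^m\ge\frac12k^{-c}$ of the boxes that $F$ misses. Add it to $F$, and repeat until $|F|>s^2/m^2$. The number of missed boxes is then at most
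\[2^{km}\left(1-\tfrac12k^{-c}\right)^{s^2/m^2}\le\exp\left(km-\frac{c^2k^{2-c}}{2m^2}\right).\]
This is less than $1$ for large $k$, since $2-c>1$ and $m=O(\log k)$.
\end{proof}

Take $F$ from the lemma. In the standard model, the learner follows any member of $F$ that fits the revealed values. It never errs on a repeated input, and the values on two different inputs determine the hidden function. Hence $\optstd(F)\le2$.

In the bandit model, the adversary presents each of the $m$ inputs $k-s$ times and always says NO. At least $s$ values remain unguessed on each input, so the functions that avoid all the guesses include a box. Since $F$ meets this box, the answers are consistent with a member of $F$. Therefore
\begin{equation}\label{eq:lower}
\optbs(k,2)\ge m(k-s)=\left(\frac{c(1-c)}{\ln(1/c)}-o(1)\right)k\ln k.
\end{equation}
The constant $c(1-c)/\ln(1/c)$ tends to $1$ as $c\to1$, which completes the proof.
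\end{proof}

For $c=\frac12$, the count in \eqref{eq:lower} is $\lfloor\frac k2\rfloor\lfloor\frac12\log_2k\rfloor$, which is the count obtained in \cite{gt} when $k$ is a power of $2$. We now prove the matching upper bound, which is Theorem 3.5 of \cite{gt}.

\begin{thm}\label{thm:upper}
If $\optstd(F)=2$, then $\optbs(F)\le\lceil k\ln k\rceil+2k$.
\end{thm}

\begin{proof}
Use the learner from Section~\ref{s:strategy}. While some listed family has more than one member, guess the vote of such a family. Only $F$ and its at most $k-1$ immediate pieces can have more than one member, and each mistake splits one of them. So this stage costs at most $k$ mistakes, and if it ends, it leaves a list of at most $k^2$ single functions.

From then on, guess the most common vote. Each mistake removes at least a fraction $1/k$ of the list, so after $\lceil k\ln k\rceil$ further mistakes at most $k^2e^{-\ln k}=k$ functions remain. Every later mistake removes at least one of these.
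\end{proof}

\section{Bounds on $\optbs(k,M)$}\label{s:general}

For general $M$, the lower bound only requires a change of exponents. For the upper bound we use weighted voting as in \cite{auer, long}, and we count the last $k$ candidates separately as in \cite{gt, filmus}.

\begin{thm}\label{thm:general}
For every fixed $M\ge2$, we have $\optbs(k,M)=(M-1+o(1))k\ln k$.
\end{thm}

\begin{proof}
Fix $0<c<1$, let $k$ be large, and put $s=\lceil ck\rceil$ and $m=\lfloor c(M-1)\log_{1/c}k\rfloor$. Define boxes as before, but now say that two functions clash if they agree on at least $M$ inputs. A function clashes with at most $\binom mMs^{m-M}\le\frac12m^Ms^{m-M}$ functions in any box, so at least half of every box is free while $|F|\le(s/m)^M$. Each greedy step in the proof of Lemma~\ref{lem:greedy} now meets at least a fraction $\frac12(s/k)^m\ge\frac12k^{-c(M-1)}$ of the missed boxes. Once $|F|>(s/m)^M$, the number of missed boxes is at most
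\[\exp\left(km-\frac{c^Mk^{M-c(M-1)}}{2m^M}\right).\]
This is less than $1$ for large $k$, since $M-c(M-1)>1$. The values on $M$ different inputs determine a member of $F$, so $\optstd(F)\le M$. The same adversary as before gives
\[\optbs(k,M)\ge m(k-s)=\left(\frac{c(1-c)}{\ln(1/c)}-o(1)\right)(M-1)k\ln k,\]
and we let $c\to1$.

For the upper bound, suppose that $\optstd(F)=M$ and $k\ge3$, and put $w=k\ln k>k$. In the strategy of Section~\ref{s:strategy}, give each listed family $V$ the weight $w^{\optstd(V)}$, and guess the value whose voters have the greatest total weight. The pieces of a split family together have at most $k/w=1/\ln k$ times its weight. Thus each mistake multiplies the total weight by at most $1-\frac1k\left(1-\frac1{\ln k}\right)$. The total starts at $w^M$, so after
\[\left\lceil\frac{k\ln(w^M/k)}{1-1/\ln k}\right\rceil=(M-1+o(1))k\ln k\]
mistakes it is at most $k$. Since $k<w$, the list then consists of at most $k$ single functions, and every later mistake removes at least one of them.
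\end{proof}

\section{Discussion}\label{s:discuss}

Theorem~\ref{thm:general} determines the leading term of $\optbs(k,M)$ for each fixed $M\ge2$, but not the next term. For example, is $\optbs(k,2)=k\ln k+O(k)$? Our results also leave open the problems from \cite{gt} of finding $\optbs(k,M)$ exactly and of evaluating $\lim_{M\to\infty}\optbs(k,M)/M$ for fixed $k\ge3$.

Our hard families have only $O(\log k)$ inputs for fixed $c$ and $M$, and the order of the inputs can be announced in advance. On the other hand, they come from a search over exponentially many boxes, while the linear families in \cite{long, gt} are given by a formula. It would be interesting to find an explicit family with a domain this small and an analysis this short.

\begin{thebibliography}{99}

\bibitem{angluin} D. Angluin, Queries and concept learning. Machine Learning 2 (1988) 319--342.

\bibitem{auer} P. Auer and P. M. Long, Structural results about on-line learning models with and without queries. Machine Learning 36 (1999) 147--181.

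\bibitem{filmus} Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran, Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453 (2024).

\bibitem{geneson} J. Geneson, A note on the price of bandit feedback for mistake-bounded online learning. Theoretical Computer Science 874 (2021) 42--45.

\bibitem{glt} J. Geneson, M. Li, and L. Tang, Mistake-bounded online learning with operation caps. arXiv:2509.03892 (2025).

\bibitem{gt} J. Geneson and L. Tang, Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794 (2024).

\bibitem{gilbert} E. N. Gilbert, A comparison of signalling alphabets. Bell System Technical Journal 31 (1952) 504--522.

\bibitem{johnson} D. S. Johnson, Approximation algorithms for combinatorial problems. Journal of Computer and System Sciences 9 (1974) 256--278.

\bibitem{llsz} N. Linial, M. Luby, M. Saks, and D. Zuckerman, Efficient construction of a small hitting set for combinatorial rectangles in high dimension. Combinatorica 17 (1997) 215--234.

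\bibitem{littlestone} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2 (1988) 285--318.

\bibitem{long} P. M. Long, New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. Theoretical Computer Science 808 (2020) 159--163.

\bibitem{lovasz} L. Lov\'asz, On the ratio of optimal integral and fractional covers. Discrete Mathematics 13 (1975) 383--390.

\bibitem{stein} S. K. Stein, Two combinatorial covering theorems. Journal of Combinatorial Theory, Series A 16 (1974) 391--397.

\end{thebibliography}

\end{document}
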